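\documentclass{article}

\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\tilde{u}}
\newcommand{\bz}{\bar{\zeta}}

\title{A short proof of the strong equilibrium conditions for time-inconsistent control problems with higher-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
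In this paper, we give a short proof of the second- and third-order conditions of [Wang, arXiv:2508.10181] for closed-loop strong equilibria, against constant spike deviations, in scalar control problems with higher-order moments.
The Hamiltonian gap caused by freezing the feedback control is a product of two functions that vanish at the initial pair.
The product rule, applied once or twice, then yields both expansions of the objective function in a single formula.
We keep the smoothness, integrability and optimality hypotheses of that paper, and we make explicit three provisos on which its proof also relies:
a Taylor remainder stays negligible when the moment parameter moves, the Hamiltonian has a unique admissible maximizer, and, for the second-order test, the volatility is nonzero.
Examples show that the statements become false if any one of these is omitted.
\end{abstract}

\section{Introduction}

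When an objective function depends on the initial pair, or nonlinearly on the moments of the terminal state, a plan that is optimal today need not remain optimal tomorrow.
Since \citet{Strotz}, such problems have been studied as games among the successive selves of one decision maker.
In continuous time, a Nash equilibrium control is usually defined by requiring that a deviation on a period of length $\eps$ gain at most $o(\eps)$.
See \citet{BKM} for the general theory, \citet{WLBYW} for objectives with higher-order moments, and \citet{HeZhou} for a survey.

A gain of order $o(\eps)$ may still be positive.
Strong equilibria, which exclude it, were introduced by \citet{HuangZhou} for Markov chains and studied by \citet{HeJiang} for diffusions, in both cases through expansions beyond the first order.
The work closest to ours is \citet{Wang}, which treats higher-order moments and constant deviations.
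There the critical deviation freezes the feedback control $\tu$ at its current value $\bz=\tu(t,x)$.
The main result, Theorems 4.3 and 4.4 of that paper, expands the resulting gain to order $\eps^2$, and to order $\eps^3$ when $\tu_x(t,x)=0$, and deduces sufficient conditions for a closed-loop strong equilibrium strategy (CSES).
Its proof, the only one known to us, expands the objective function separately at each order.
It then computes the coefficients by repeatedly commuting the generator with an operator that substitutes $\tu$ into a vector-valued Hamiltonian.

This paper makes two contributions.
\emph{As to the proof}, we replace that operator calculus by one identity.
For a scalar Hamiltonian $h$ and $w=\tu-\bz$,
\[
h(s,y,\bz)-h\big(s,y,\tu(s,y)\big)=-\,w(s,y)\int_0^1 h_u\big(s,y,\bz+\theta w(s,y)\big)\,d\theta .
\]
Both factors vanish at $(t,x)$, the second one by the first-order optimality condition.
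Most terms therefore disappear when the generator is applied to the product, and the two theorems become the cases $k=2,3$ of one formula; see Theorem~\ref{thm:main}.
The substitution operator, its three commutation formulas and the general second-order expansion with its Hessian terms are no longer needed.
\emph{As to the statement}, the original proof uses three provisos that its theorems do not list.
We state them, and we show by counterexamples that no proof can omit any of them.
Apart from these corrections, described in Remark~\ref{rem:compare}, the result is proved in its original generality.

The ingredients are classical.
The factorization above is Hadamard's lemma.
Measuring a loss by a Hamiltonian gap is the usual verification argument; \citet{Zhong} uses such gaps to quantify the cost of frozen actions in jump control.
The auxiliary functions and the multiplier in Section~\ref{sec:pert} come from \citet{BKM} and \citet{WLBYW}.
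From \citet{Wang} we retain the iterated Dynkin formula and the idea of using the equilibrium equation before differentiating, and a product computation like \eqref{eq:twice} is one of the steps of the third-order proof there.
All of these steps are proved below, and no result of those papers is assumed.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:pert} reduces the gain from a deviation to one scalar function, and Section~\ref{sec:CSES} proves the main theorem.
The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:end} concludes.

\section{Model and problem formulation}
\label{sec:model}

Fix $T>0$, an integer $n\ge2$, and a one-dimensional Brownian motion $W$ with its augmented filtration $\{\mathcal F_s\}$.
We write $(t,x)$ for the initial pair and $(s,y)$ for the running time and state.
On functions, the subscripts $t,x,u$ denote derivatives in the time, state and control arguments.
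We say $\phi\in C^{k,2k}$ if $\partial_t^i\partial_x^j\phi$ is continuous for $2i+j\le 2k$.

For a measurable feedback control $u:[0,T]\times\R\to\R$, the state $X=X^{t,x,u}$ solves
\begin{equation}\label{eq:SDE}
dX_s=b\big(s,X_s,u(s,X_s)\big)\,ds+\sigma\big(s,X_s,u(s,X_s)\big)\,dW_s,\qquad X_t=x,
\end{equation}
and the objective function to be maximized is
\[
J(t,x,u)=\E\Big[\Phi\big(t,x,X_T,\E[X_T],\E[X_T^2],\dots,\E[X_T^n]\big)\Big].
\]
As in \citet{Wang}, $\Phi(t,x,y,z)$ is continuous, $C^4$ in $y$ and $C^2$ in $z\in\R^n$, and $b,\sigma\in C^{2,4,4}$.
Of the last assumption we use only that the derivatives $\partial_t^i\partial_x^j\partial_u^l$ with $2i+j+l\le4$ are continuous.
The control is \emph{admissible}, written $u\in\mathcal U$, if for every initial pair \eqref{eq:SDE} has a unique strong solution and all the expectations in $J$ converge absolutely.
That solution is independent of $\mathcal F_t$, so conditioning on $\mathcal F_t$ would not change $J$.

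Given $\tu\in\mathcal U$ and $\zeta\in\R$, let $\tu^{t,\eps,\zeta}$ equal $\zeta$ on $[t,t+\eps)\times\R$ and $\tu$ elsewhere.
Let $\Z(t)$ be the set of $\zeta$ for which this control is admissible for all small $\eps>0$.
For such $\zeta$, we write $X^{t,x,\zeta}$ for the state during the spike and denote the gain by
\[
\Delta_\zeta(\eps):=J(t,x,\tu^{t,\eps,\zeta})-J(t,x,\tu).
\]

\begin{definition}
A control $\tu\in\mathcal U$ is a CSES if, for a.e.\ $t\in[0,T)$, the following holds almost surely at $x=X_t^{0,X_0,\tu}$:
each $\zeta\in\Z(t)$ satisfies $\Delta_\zeta(\eps)\le0$ for all sufficiently small $\eps>0$.
\end{definition}

Finally, put $\hat\sigma=\frac12\sigma^2$.
The generator of the constant control $\zeta$ and its product rule are
\begin{align}
\D_\zeta\phi&=\phi_t+b(\cdot,\cdot,\zeta)\,\phi_x+\hat\sigma(\cdot,\cdot,\zeta)\,\phi_{xx},\notag\\
\D_\zeta(\phi\psi)&=\phi\,\D_\zeta\psi+\psi\,\D_\zeta\phi+2\hat\sigma(\cdot,\cdot,\zeta)\,\phi_x\psi_x.\label{eq:product}
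\end{align}

\section{The perturbation argument revisited}
\label{sec:pert}

Fix $k\in\{2,3\}$ and $(t,x)\in[0,T)\times\R$, and put $\bz=\tu(t,x)$.
The dependence on $(t,x)$ is suppressed from now on.
Hypotheses (A1) and (A2) below, and (A3) in the next section, are contained in those of \citet[Theorem 4.3]{Wang} for $k=2$ and of \citet[Theorem 4.4]{Wang} for $k=3$.

\begin{itemize}
\item[(A1)] $\tu\in\mathcal U\cap C^{k-1,2k-2}$. For each $z\in\R^n$, the $\R^{1+n}$-valued function $F^z=(U^z,m)\in C^{k,2k}$ solves
\begin{equation}\label{eq:PDE}
\D_{\tu(s,y)}F^z(s,y)=0,\qquad F^z(T,y)=\big(\Phi(t,x,y,z),y,\dots,y^n\big).
\end{equation}
For every $(s,y)$, the process $\sigma F^z_x$, evaluated along $X^{s,y,\tu}$ with the control $\tu$, is square-integrable on $[s,T]\times\Omega$.

\item[(A2)] For $\zeta\in\Z(t)$ and $0\le j\le k$, the map $z\mapsto\D_\zeta^jU^z(t,x)$ is $C^{k-j}$.
For each such $\zeta$ and each $z$, there is $\delta>0$ such that, along $(s,X_s^{t,x,\zeta})$ with the control $\zeta$,
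\[
\E\Big[\sup_{t\le s\le t+\delta}|\D_\zeta^jF^z|+\int_t^{t+\delta}\big|\sigma\,(\D_\zeta^{j-1}F^z)_x\big|^2ds\Big]<\infty,\qquad 1\le j\le k.
\]
\end{itemize}

Put $z_0=m(t,x)$ and $\lambda=\partial_zU^z(t,x)|_{z=z_0}$, and define the scalar functions
\[
V=U^{z_0}+\langle\lambda,m\rangle,\qquad h(s,y,u)=V_x(s,y)\,b(s,y,u)+V_{xx}(s,y)\,\hat\sigma(s,y,u).
\]
Since $z_0$ and $\lambda$ are constants, $V$ solves the linear equation in \eqref{eq:PDE}.
Subtracting that equation from $\D_\zeta V$ gives
\begin{equation}\label{eq:gap}
\D_\zeta V(s,y)=h(s,y,\zeta)-h\big(s,y,\tu(s,y)\big)\qquad\text{for all }(s,y).
\end{equation}

For $\zeta\in\Z(t)$, write $P_\eps\phi=\E[\phi(t+\eps,X^{t,x,\zeta}_{t+\eps})]$ and $z_\eps=P_\eps m$.
We expand to the order $l=1$ if $\zeta\ne\bz$ and to the order $l=k$ if $\zeta=\bz$.
The Taylor coefficients and the remainder of $P_\eps U^z$ are denoted by
\[
c_j(z)=\D_\zeta^jU^z(t,x),\qquad R_\zeta(\eps,z)=P_\eps U^z-\sum_{j=0}^l\frac{\eps^j}{j!}\,c_j(z).
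\]

\begin{lemma}\label{lem:linear}
Under \textup{(A1)} and \textup{(A2)}, every $\zeta\in\Z(t)$ satisfies $R_\zeta(\eps,z)=o(\eps^l)$ for each fixed $z$, and
\begin{equation}\label{eq:linear}
\Delta_\zeta(\eps)=\sum_{j=1}^l\frac{\eps^j}{j!}\,\D_\zeta^jV(t,x)+R_\zeta(\eps,z_\eps)+o(\eps^l).
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's rule and (A2), $P_\eps\D_\zeta^{j-1}F^z=\D_\zeta^{j-1}F^z(t,x)+\int_0^\eps P_r\D_\zeta^jF^z\,dr$ for $1\le j\le k$ and $\eps\le\delta$.
The integrand is continuous by dominated convergence.
Thus $\eps\mapsto P_\eps F^z$ is $C^k$ with derivatives $P_\eps\D^j_\zeta F^z$.
Taylor's theorem gives the first claim and
\begin{equation}\label{eq:moments}
z_\eps-z_0=\sum_{j=1}^l\frac{\eps^j}{j!}\,\D_\zeta^jm(t,x)+o(\eps^l).
\end{equation}

By It\^o's rule and (A1), $F^z(s,y)=\E[F^z(T,X_T^{s,y,\tu})]$.
Conditioning at time $t+\eps$ shows that the perturbed terminal state has the moment vector $z_\eps$, and that
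\[
\Delta_\zeta(\eps)=P_\eps U^{z_\eps}-c_0(z_0)=c_0(z_\eps)-c_0(z_0)+\sum_{j=1}^l\frac{\eps^j}{j!}\,c_j(z_\eps)+R_\zeta(\eps,z_\eps).
\]
If $\zeta\neq\bz$, then $l=1$ and $z_\eps-z_0=O(\eps)$.
If $\zeta=\bz$, then $l\le3$, and \eqref{eq:PDE} gives $c_1\equiv0$ and $z_\eps-z_0=O(\eps^2)$.
In both cases, since $c_j\in C^{k-j}$, we may replace $c_0(z_\eps)-c_0(z_0)$ by $\langle\lambda,z_\eps-z_0\rangle$, and $c_j(z_\eps)$ by $c_j(z_0)$ in the sum, at a total cost of $o(\eps^l)$.
Inserting \eqref{eq:moments} gives \eqref{eq:linear}.
\end{proof}

The proofs of \citet[Lemma 4.2 and Theorem 4.4]{Wang} apply the fixed-$z$ remainder estimate at the moving point $z_\eps$.
That is, they use
\begin{equation}\label{eq:R}
R_\zeta(\eps,z_\eps)=o(\eps^l).\tag{R}
\end{equation}

\begin{remark}\label{rem:R}
Condition \eqref{eq:R} holds as soon as the hypotheses are read locally uniformly in $z$.
Precisely, suppose that one $\delta$ in (A2) serves all $z$ in a neighborhood $N$ of $z_0$, that $\D^l_\zeta U^z(s,y)$ is jointly continuous in $(s,y,z)$, and that $\sup_{z\in N,\,t\le s\le t+\delta}|\D^l_\zeta U^z(s,X_s^{t,x,\zeta})|$ is integrable.
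Then $(r,z)\mapsto P_r\D_\zeta^lU^z$ is continuous at $(0,z_0)$, and \eqref{eq:R} follows from Taylor's bound
\[
|R_\zeta(\eps,z)|\le\eps^l\sup_{0\le r\le\eps}|P_r\D_\zeta^lU^z-P_0\D_\zeta^lU^z|.
\]
Condition \eqref{eq:R} is also automatic if $\Phi=\Phi_1(t,x,y)+\Phi_2(t,x,z)$.
In that case $U^z-U^{z_0}$ is constant in $(s,y)$, so $R_\zeta$ does not depend on $z$.
\end{remark}

\section{Characterization of CSES by factorization}
\label{sec:CSES}

The remaining hypothesis is the optimality of $\bz$.
\begin{itemize}
\item[(A3)] $\bz\in\Z(t)$, $h_u(t,x,\bz)=0$, and $h_{uu}(t,x,\zeta)<0$ for all $\zeta\in\Z(t)$.
\end{itemize}
When $\Z(t)$ is an interval, in particular when $\Z(t)=\R$, strict concavity shows that (A3) implies
\begin{equation}\label{eq:M}
h(t,x,\zeta)<h(t,x,\bz)\qquad\text{for all }\zeta\in\Z(t)\setminus\{\bz\}.\tag{M}
\end{equation}

Write $\D=\D_{\bz}$, $a=\hat\sigma(\cdot,\cdot,\bz)$, $q=h_{uu}(t,x,\bz)$ and $w=\tu-\bz$, and set
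\[
p^\theta(s,y)=h_u\big(s,y,\bz+\theta w(s,y)\big),\qquad 0\le\theta\le1.
\]
Thus $p^0$ is $h_u$ along the frozen control and $p^1$ is $h_u$ along $\tu$.
Define two linear functionals, with every term evaluated at $(t,x)$:
\begin{align*}
\Lambda_2\phi&=2a\,\tu_x\,\phi_x,\\
\Lambda_3\phi&=\D\tu\;\D\phi+a\,\big(2\D(\tu_x)+3a_x\tu_{xx}\big)\,\phi_x+2a^2\,\tu_{xx}\,\phi_{xx}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $k\in\{2,3\}$ and assume \textup{(A1)--(A3)}. If $k=3$, assume also that $\tu_x(t,x)=0$.
Then the two expansions
\begin{equation}\label{eq:main}
\Delta_{\bz}(\eps)=\frac{\eps^k}{k}\Big(\frac q2\,\Lambda_k\tu-\Lambda_kp^1\Big)+o(\eps^k)
=-\frac{\eps^k}{k}\Big(\frac q2\,\Lambda_k\tu+\Lambda_kp^0\Big)+o(\eps^k)
\end{equation}
hold if and only if \eqref{eq:R} holds for $\zeta=\bz$.

Suppose further that \eqref{eq:R} holds for all $\zeta\in\Z(t)$, that \eqref{eq:M} holds, and that either
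\begin{equation}\label{eq:I}
\Lambda_kp^1>\frac q2\,\Lambda_k\tu,
\end{equation}
or
\begin{equation}\label{eq:II}
\Lambda_k\tu\ne0\quad\text{and}\quad\Lambda_kp^1\ge0.
\end{equation}
Then each $\zeta\in\Z(t)$ satisfies $\Delta_\zeta(\eps)<0$ for all small $\eps>0$.
Therefore, $\tu$ is a CSES if these assumptions hold at every $(t,x)$, or merely at $(t,X_t^{0,X_0,\tu})$ almost surely for a.e.\ $t$.
The order $k$ may depend on the point.
\end{theorem}

\begin{proof}
By \eqref{eq:gap} and the fundamental theorem of calculus,
\begin{equation}\label{eq:factor}
\D V=-wf,\qquad\text{where}\quad f=\int_0^1p^\theta\,d\theta .
\end{equation}
Here $w(t,x)=0$, and $f(t,x)=0$ by (A3). In particular $\D V(t,x)=0$.
The smoothness of $b,\sigma,V,\tu$ gives $f\in C^{1,2}$, and also $f_x\in C^{1,2}$ if $k=3$.
By \eqref{eq:product},
\begin{equation}\label{eq:once}
-\D^2V=f\,\D w+w\,\D f+2w_x\,(af_x),
\end{equation}
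so $\D^2V(t,x)=-\Lambda_2f$.

If $k=3$, then $w_x(t,x)=0$ as well, and hence $\D^2V(t,x)=0$.
Apply \eqref{eq:product} at $(t,x)$ to each of the three products in \eqref{eq:once}.\footnote{For the middle product, the continuity of $g=\D f$ and $g_x$ suffices. Since $w=w_x=0$ at $(t,x)$, difference quotients of $wg$ and of $(wg)_x=w_xg+wg_x$ give $(wg)_t=w_tg$ and $(wg)_{xx}=w_{xx}g$ there, so $\D(wg)=g\,\D w$.}
At that point $f=w=w_x=0$ and $(\D w)_x=\D(w_x)+a_xw_{xx}$, so
\begin{align}
-\D^3V(t,x)&=\big[\D f\,\D w+2af_x(\D w)_x\big]+\D w\,\D f+2\big[af_x\D(w_x)+2aw_{xx}(af_x)_x\big]\notag\\
&=2\,\D w\,\D f+a\big(4\D(w_x)+6a_xw_{xx}\big)f_x+4a^2w_{xx}f_{xx}\;=\;2\Lambda_3f.\label{eq:twice}
\end{align}
For both values of $k$, Lemma~\ref{lem:linear} now reads
\[
\Delta_{\bz}(\eps)=-\frac{\eps^k}{k}\,\Lambda_kf+R_{\bz}(\eps,z_\eps)+o(\eps^k).
\]

At $(t,x)$, the chain rule gives $\partial p^\theta=\partial p^0+\theta q\,\partial\tu$ for $\partial=\partial_t,\partial_x$, and also for $\partial=\partial_x^2$ when $\tu_x(t,x)=0$.
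Hence $\Lambda_kp^\theta=\Lambda_kp^0+\theta q\Lambda_k\tu$, and averaging over $\theta$ yields
\[
\Lambda_kf=\Lambda_kp^0+\frac q2\,\Lambda_k\tu=\Lambda_kp^1-\frac q2\,\Lambda_k\tu .
\]
This proves the first assertion.

For the second, note that $q<0$, that $\Lambda_2\tu=2a\tu_x^2\ge0$, and that $\Lambda_3\tu=(\D\tu)^2+2a^2\tu_{xx}^2\ge0$ when $\tu_x(t,x)=0$.
So \eqref{eq:II} implies \eqref{eq:I}, which makes the coefficient of $\eps^k$ in \eqref{eq:main} negative.
For $\zeta\ne\bz$, Lemma~\ref{lem:linear}, \eqref{eq:R} and \eqref{eq:gap} give $\Delta_\zeta(\eps)/\eps\to h(t,x,\zeta)-h(t,x,\bz)$, which is negative by \eqref{eq:M}.
\end{proof}

\begin{remark}[comparison with the original statements]\label{rem:compare}
In the notation of \citet{Wang}, $h=\langle(1,\vec\lambda^{t,x,\vec m(t,x)}(t,x)),\vec H^{t,x,\vec m(t,x)}\rangle$.
For $k=2$, the coefficient of $\eps^2$ in \eqref{eq:main} is
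\[
\tfrac12aq\,\tu_x^2-a\,\tu_x\,p^1_x=-\tfrac12aq\,\tu_x^2-a\,\tu_x\,h_{xu}(t,x,\bz),
\]
which gives the two expansions of Theorem 4.3 there.
For $k=3$, the coefficient of $\eps^3$ is
\[
\tfrac16q\big((\D\tu)^2+2a^2\tu_{xx}^2\big)-\tfrac13\D\tu\,\D p^1-\tfrac13a\big(2\D(\tu_x)+3a_x\tu_{xx}\big)p^1_x-\tfrac23a^2\tu_{xx}\,p^1_{xx},
\]
which is the expansion of Theorem 4.4 there, and \eqref{eq:I} and \eqref{eq:II} are exactly its two tests.
For $k=2$, \eqref{eq:I} and \eqref{eq:II} become the tests (17) and (18) of that paper after division by $2a(t,x)$.

The three provisos thus enter the original proof as follows.
Condition \eqref{eq:R} is used when $z_\eps$ is substituted for $z$.
Condition \eqref{eq:M} is inferred there from (A3), which is valid when $\Z(t)$ is an interval.
The division just mentioned requires $\sigma(t,x,\bz)\neq0$.
None of them restricts the linear model of \citet[Section 5]{Wang}, where $\Phi$ does not depend on $y$, $\Z(t)=\R$ and $k=3$.
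\end{remark}

\section{Examples}
\label{sec:examples}

This section is not needed for the proof of Theorem~\ref{thm:main}.
In each example, the printed hypotheses and sufficient conditions of \citet[Theorem 4.3 or 4.4]{Wang} hold at every $(t,x)$, exactly one proviso fails, and $\tu$ is not a CSES.
We take $T=1$ and $n=2$, and write $\nu=z_2-z_1^2$.

\begin{example}[condition \eqref{eq:R} cannot be omitted]
Let $b=0$, $\sigma(s,y,u)=u-s$, $\tu(s,y)=s$ and
\[
\Phi(y,z)=-\frac\nu2+1_{\{\nu>0\}}\exp\Big(\frac{y-z_1}{\nu^2}-\frac1{2\nu^3}\Big).
\]
This function is $C^\infty$, because the exponential and all its derivatives tend to zero as $\nu\downarrow0$, locally uniformly in $(y,z_1)$.
Under $\tu$ the state is constant, so $F^z(s,y)=(\Phi(y,z),y,y^2)$.
Under a spike the state is Gaussian, so $\Z(t)=\R$, and (A1) and (A2) hold with $k=3$.
Moreover, $V=xy-y^2/2$ and $h=-(u-s)^2/2$.
Hence (A3) and \eqref{eq:M} hold, and so does \eqref{eq:II}, as $\Lambda_3\tu=1$ and $p^1=0$.

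However, every spike makes $X_T$ Gaussian with variance $\nu_\eps=\int_t^{t+\eps}(\zeta-s)^2ds>0$.
The exponential term then has expectation one, and $\Delta_\zeta(\eps)=1-\nu_\eps/2\to1$.
\end{example}

The other two examples share a mean-variance model.
For smooth functions $v(s,y,u)$ and $\kappa(s)$, let $b=\sigma=v$ and $\Phi=\kappa(t)z_1-\nu/2$, and choose $\tu$ with $v(s,y,\tu(s,y))=\kappa(s)$.
Then $U^z$ is constant in $(s,y)$, so \eqref{eq:R} holds, and
\[
m_1=y+\int_s^1\kappa\,dr,\qquad m_2=m_1^2+\int_s^1\kappa^2\,dr,\qquad h=\big(\kappa(t)+m_1(t,x)-m_1(s,y)\big)v-\frac{v^2}2 .
\]
In both examples the admissible spikes give linear state equations, so the integrability in (A1) and (A2) holds.
If $v$ takes deterministic values $\bar v(s)$ during a spike, then computing the mean and the variance gives
\begin{equation}\label{eq:exact}
\Delta_\zeta(\eps)=\frac12\int_t^{t+\eps}\Big(\big(\kappa(s)-\kappa(t)\big)^2-\big(\bar v(s)-\kappa(t)\big)^2\Big)ds .
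\end{equation}

\begin{example}[the second-order test needs nonzero volatility]
Let the zero set of $\kappa$ be a closed nowhere dense set $K\subset(0,1)$ of positive measure.
Take $v=u+y$ and $\tu=\kappa(s)-y$.
Then $\Z(t)=\R$ and $h_{uu}=-1$, and (A3) and \eqref{eq:M} hold.
Also $\tu_x=p^1_x=-1$ and $h_{xu}=-2$.
Thus $\tu_xh_{xu}+\frac12q\tu_x^2>0$ and $\tu_xp^1_x>0$, so both printed second-order tests are met everywhere.

For $t\in K$, however, $\bz=-x$, and the frozen control keeps the state at $x$ with $\bar v=0$.
Since $K$ contains no interval, \eqref{eq:exact} gives $\Delta_{\bz}(\eps)=\frac12\int_t^{t+\eps}\kappa^2\,ds>0$ for every $x$ and all small $\eps$.
\end{example}

\begin{example}[condition \eqref{eq:M} cannot be omitted]
Let $\kappa(s)=s$ and $\tu=-s$.
Choose a smooth $v=v(s,u)$ equal to $u+2s$ for $u\le1$ and to $u-3$ for $u\ge2$.
Add to the drift a term $\chi(u)y^2$, where $\chi$ is smooth, positive on $(1,2)$ and zero elsewhere.
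A spike with $\zeta\in(1,2)$ has additive noise and quadratic drift, so it explodes with positive probability from a large initial state.
Hence $\Z(t)=\R\setminus(1,2)$, and on this set the added term has no effect.
There $h_{uu}=-1$, so (A3) holds, and \eqref{eq:II} holds with $\Lambda_3\tu=\Lambda_3p^1=1$.

Freezing at $\bz=-t$ gives $\Delta_{\bz}(\eps)=-\eps^3/2$ by \eqref{eq:exact}, in agreement with \eqref{eq:main}.
But $\zeta=3+t$ also maximizes $h(t,x,\cdot)$ on $\Z(t)$, and for it \eqref{eq:exact} gives $\Delta_\zeta(\eps)=\eps^3/6>0$.
\end{example}

\section{Concluding remarks}
\label{sec:end}

The second- and third-order conditions for a CSES both come from the factorization \eqref{eq:factor}, through one and two applications of the product rule.
Under the original hypotheses, the expansions hold exactly when the remainder condition \eqref{eq:R} holds for the frozen control.
The resulting tests certify a CSES when \eqref{eq:R} holds for all admissible spikes, the maximizer of the Hamiltonian is unique and, at second order, the volatility is nonzero.

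\end{document}
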